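\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem*{theorem*}{Theorem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\El}{\mathcal{E}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\tOm}{\widetilde{\Omega}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\begin{document}

\title{Approximating Walrasian Prices in Large Markets:\\
A Square-Root Law for Individual Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, up to polylogarithmic factors, how many questions the buyers in a
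large market must answer before approximate Walrasian prices can be found. There
are $m$ quasilinear buyers with \emph{arbitrary} valuations over $n$ types of
indivisible goods. A query returns one buyer's demanded bundle at given prices,
together with its value. Cutting plane methods reach inverse-polynomial total
error with $\tO(mn)$ queries. We give a randomized polynomial-time algorithm that
uses $\tO(m\sqrt n+n^{O(1)})$. We also prove that $\tOm(m\sqrt n)$ queries are
necessary for $10\le m\le 2^{\sqrt n}$. The bounds match once $m$ exceeds a fixed
polynomial in $n$.

The algorithm finds exact prices within the same bound for gross substitutes. For
arbitrary valuations it finds exact prices, when they exist, with
$\tO(mn^{3/2}+n^{O(1)})$ queries, and here our lower bound is $\tOm(mn)$. The
square-root law extends beyond markets. For the same range of $m$, it gives the
first-order oracle complexity of minimizing a sum of $m$ Lipschitz convex
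functions on $\R^n$ to a small inverse-polynomial error.
\end{abstract}

\section{Introduction}

\subsection{An agent-level view of the market}

An equilibrium is easy to check. Once prices and an allocation have been proposed,
each buyer answers a single question: is her bundle the best one at these prices?
Finding the prices takes more questions, because the market must first try prices
that are wrong. This paper is about how many more.

Paes Leme and Wong \cite{PW} distinguish three scales at which an algorithm can
observe a market. It can see the demand of the whole population, the demand of one
buyer, or one buyer's value for one bundle. They show that the coarsest scale
suffices. With $n$ goods, $\tO(n)$ observations of aggregate demand give prices of
any inverse-polynomial accuracy, and exact prices for gross substitutes. For
general valuations, $\tO(n^2)$ observations give exact prices whenever they exist.

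An aggregate observation is not cheap for the buyers, since every one of them has
to respond to it. We therefore work at the middle scale, where each response is
counted. We consider the markets that motivate \cite{PW}, in which the number $m$
of buyers is much larger than the number of goods.

It is tempting to poll a random sample. A sample gives prices that are right for
most buyers, but it misses the handful of unusual buyers who may determine the
equilibrium. Such a buyer may stand out only at prices that nobody would try until
another unusual buyer has been found. One might conclude that the whole population
has to be consulted about $n$ times. We show that $\sqrt n$ times suffice.

\begin{theorem*}[informal]
Suppose that a query returns a buyer's demanded bundle and her value for it. For
arbitrary quasilinear valuations and supplies, prices with inverse-polynomial
total error can be found in randomized polynomial time with
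$\tO(m\sqrt n+n^{O(1)})$ queries. The same bound gives exact Walrasian prices for
gross substitutes. For arbitrary valuations, $\tO(mn^{3/2}+n^{O(1)})$ queries give
exact Walrasian prices whenever they exist.
\end{theorem*}

When an equilibrium exists, the error is the regret of the buyers at an efficient
allocation, \emph{summed over the whole population}. In all three cases the number
of queries per buyer in a large market is smaller than in \cite{PW} by a factor of
about $\sqrt n$.

\subsection{The limits of polling}

Square roots of the dimension are common in the analysis of interior point
methods, and it is usually hard to tell whether they are necessary. Here the
square root is necessary for every algorithm.

\begin{theorem*}[informal]
Let $10\le m\le2^{\sqrt n}$. Any randomized algorithm needs $\tOm(m\sqrt n)$ demand
and value queries to find prices with total error at most $1$. This holds even for
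unit supplies and monotone valuations with values in $\{0,\dots,3n\}$, and even if
there are prices at which the buyers' unique demands clear the market. Finding
exact Walrasian prices, under the sole promise that they exist, needs $\tOm(mn)$
queries.
\end{theorem*}

Our algorithm uses nothing about markets except convexity. The two theorems
therefore settle a basic question in optimization. Let $m$ be at least a fixed
polynomial in $n$ and at most $2^{\sqrt n}$. Minimizing a sum of $m$ convex
$1$-Lipschitz functions over the unit ball of $\R^n$, to an inverse-polynomial
error of at most $1/(3n)$, takes $\widetilde\Theta(m\sqrt n)$ evaluations of
individual terms and their subgradients.

\subsection{Our algorithm and techniques}

\paragraph{The upper bound (Section \ref{sec:upper}).}
We keep a convex region of prices that contains an optimum and is \emph{quiet}: at
each of its points, the utility of almost every buyer is close to a known affine
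function. We can afford to study the exceptional buyers individually and to sample
the others. The difficulty is to find the exceptional ones.

To find them, we quote a few random prices from an exponential distribution on the
region. Convexity ensures that this exposes every buyer who is exceptional
\emph{anywhere} in a small ellipsoid around the mean. That ellipsoid is a ball in
the local norm of the entropic barrier of the region. So a few queries per buyer
pay for one step of an interior point method. After $\tO(\sqrt n)$ steps we know
enough to build a region that is twice as quiet.

\paragraph{The lower bound (Section \ref{sec:lower}).}
We hide a chain of about $\sqrt n$ bids among the buyers. Each bid reveals a
direction in which the prices must move, and only that move exposes the next bid.
An algorithm might try to expose later bids by quoting wild prices. To prevent
this, all buyers share exponentially many other bids that win at such prices. The
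shared bids leave room only along the secret directions, and polynomially many
queries per buyer cannot detect this room.

\subsection{Comparison to related work}

\paragraph{Equilibria from demand queries.}
Walrasian prices solve the dual of a linear program of Bikhchandani and Mamer
\cite{BM}. Demand and value queries give a separation oracle for it, as used by
Nisan and Segal \cite{NS} and by Blumrosen and Nisan \cite{BN}. Paes Leme and Wong
\cite{PW} apply the cutting plane method of \cite{LSW} to a convex potential in $n$
variables. We use their potential and their rounding procedures. Dobzinski, Nisan
and Oren \cite{DNO} study a different cost, the number of rounds needed to
approximate welfare.

\paragraph{Sums of convex functions.}
A single convex function needs $\Omega(n\log(1/\epsilon))$ first-order queries at
high accuracy \cite{NY}. In general, then, a saving must come from seeing the terms
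separately. The best bound known to us for general terms, with logarithmic
dependence on the accuracy, is due to Dong, Jiang, Lee, Padmanabhan and Ye
\cite{DJLPY}. It is $\tO(\sum_i n_i)$ when term $i$ involves $n_i$ variables, which
is $\tO(mn)$ here. Dimension-free bounds \cite{WS,CJJS} are polynomial in
$1/\epsilon$, and at our accuracy they are superlinear in $m$. Lee and Sidford
\cite{LS} solve linear programs in $\tO(\sqrt n)$ iterations, but they need the
constraints explicitly.

\paragraph{Sampling and interior point methods.}
Keeping a random sample together with the constraints that it misses is the idea of
Clarkson's algorithm \cite{Cla}. Subtracting a tangent before sampling is standard
in variance reduction \cite{JZ}. The entropic barrier is due to Bubeck and Eldan
\cite{BE}, and it is closely tied to simulated annealing \cite{KV,AH}. Tran-Dinh,
Kyrillidis and Cevher \cite{TKC} showed how to follow a central path with a
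nonsmooth objective. What we add is the quiet region, the use of the barrier's own
distribution to find exceptional terms, and a way to shrink the region.

\paragraph{Lower bounds.}
Chains of hidden directions go back to Nemirovski \cite{Nem}. Carmon, Jambulapati,
Jin and Sidford \cite{CJJS} scatter such a chain among many functions. Our shared
bids are a discrete version of the wall that Bubeck, Jiang, Lee, Li and Sidford
\cite{BJLLS} introduced for parallel optimization.

\subsection{Conclusion and Discussion}

In a large market with arbitrary valuations, a buyer answers one question to
confirm an equilibrium and about $\sqrt n$ questions to help find an approximate
one. Several things remain open. For exact prices we do not close the gap between
$n$ and $n^{3/2}$ queries per buyer. Our lower bounds use complementarities, so
gross substitutes may need fewer than $\sqrt n$. The additive polynomial in our
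upper bound has a large degree, which we have not tried to reduce. Finally, unlike
the aggregate algorithms of \cite{PW}, ours uses the value of the demanded bundle.

\section{Preliminaries}

\subsection{Markets, prices and queries}

There are $m\ge2$ buyers and $n$ goods. Good $j$ has integer supply $s_j\ge1$, and
$S=\max_js_j$. A bundle is an integer vector $0\le x\le s$. Buyer $i$ has an
integer valuation $v_i$ on bundles, with $v_i(0)=0$ and $|v_i|\le M$ for a known
$M\ge1$. The notation $\tO$ and $\tOm$ hides factors polylogarithmic in $m,n,M,S$.

At prices $p\in\R^n$, buyer $i$ has utility $u_i(p)=\max_x\,(v_i(x)-p\cdot x)$, and
the maximizers are her \emph{demanded} bundles. Prices are \emph{Walrasian} if some
choice of demanded bundles sums to $s$. They are \emph{robust} \cite{PW} if in
addition every buyer demands a unique bundle. The \emph{market potential} is the
convex function
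\[
f(p)=\sum_{i=1}^m u_i(p)+p\cdot s .
\]
For any bundles $x^{(1)},\dots,x^{(m)}$ that sum to $s$,
\begin{equation}\label{eq:regret}
f(p)-\sum_i v_i(x^{(i)})=\sum_i\Big[u_i(p)-\big(v_i(x^{(i)})-p\cdot x^{(i)}\big)\Big].
\end{equation}
Each term on the right is a buyer's regret and is nonnegative. Hence, if Walrasian
prices exist, they are exactly the minimizers of $f$, and $f(p)-\min f$ is the total
regret at any efficient allocation.

\begin{definition}[Approximate prices]
Prices $p$ are \emph{$\epsilon$-Walrasian} if $f(p)\le\min f+\epsilon$.
\end{definition}

Nobody demands a good priced above $2M$, and everybody demands the whole supply of
a good priced below $-2M$. So $f$ has a minimizer in $[-2M,2M]^n$.

\begin{definition}[Queries]
A \emph{demand query} $(i,p)$ returns a bundle $x$ demanded by buyer $i$ at $p$,
together with $v_i(x)$. Ties may be broken arbitrarily. A \emph{value query}
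$(i,x)$ returns $v_i(x)$.
\end{definition}

A demand query gives the value $u_i(p)$ and the subgradient $-x$ of $u_i$. Our
algorithm uses only these queries. Our lower bounds allow both kinds.

\begin{theorem}[Paes Leme and Wong {\cite[Sections 3 and 4]{PW}}]\label{thm:round}
Suppose that Walrasian prices exist. One can sample a vector $\zeta\in[0,1]^n$ such
that, with probability at least $1/2$, the function $f(p)+\zeta\cdot p$ has a unique
minimizer, this minimizer is Walrasian and lies in $[-2M,2M]^n$, and it can be
recovered in polynomial time from any $\epsilon$-approximate minimizer. Here
$\epsilon=(2nMS)^{-O(n)}$. For gross substitutes, $\epsilon=(2nMS)^{-O(1)}$
suffices.
\end{theorem}

\subsection{Convex analysis}

Let $K\subset\R^n$ be a convex body. For $\theta\in\R^n$, let $\mu_\theta$ be the
distribution on $K$ with density proportional to $e^{\theta\cdot y}$. Write
$a(\theta)$ for its mean and $\Sigma(\theta)$ for its covariance. The
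\emph{entropic barrier} $\phi$ of $K$ is the convex conjugate of
$\theta\mapsto\ln\int_Ke^{\theta\cdot y}\,dy$. It satisfies
$\nabla\phi(a(\theta))=\theta$ and $\nabla^2\phi(a(\theta))=\Sigma(\theta)^{-1}$.
The \emph{local norm} at an interior point $z$ is
$\norm{w}_z=(w^\top\nabla^2\phi(z)\,w)^{1/2}$.

\begin{theorem}[Bubeck and Eldan \cite{BE}, Chewi \cite{Che}]\label{thm:barrier}
The function $\phi$ is an $n$-self-concordant barrier for $K$. In particular
\cite[Sections 4.1 and 4.2]{Nes}, for $z$ in the interior of $K$ and
$\rho=\norm{y-z}_z$:
\begin{itemize}
\item[(B1)] If $\rho<1$, then $y$ is interior and
$(1-\rho)\norm w_z\le\norm w_y\le\norm w_z/(1-\rho)$ for all $w$.
\item[(B2)] If $y$ is interior, then
$(\nabla\phi(y)-\nabla\phi(z))\cdot(y-z)\ge\rho^2/(1+\rho)$.
\item[(B3)] $|\nabla\phi(z)\cdot w|\le\sqrt n\,\norm w_z$ for all $w$, and
$\nabla\phi(z)\cdot(y-z)\le n$ for all $y\in K$.
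\end{itemize}
\end{theorem}

For a convex function $h:\R^n\to\R$, the \emph{center} $z(h)$ is the minimizer of
$h+\phi$. The next lemma needs no smoothness of $h$. Its proof is in the appendix.

\begin{lemma}\label{lem:center}
Let $z=z(h)$.
\begin{itemize}
\item[(a)] If $y$ is interior and $\rho=\norm{y-z}_z$, then
$(h+\phi)(y)\ge(h+\phi)(z)+\min(\rho,\rho^2)/4$.
\item[(b)] $h(z)\le\min_Kh+n$.
\item[(c)] If $r\le1/2$ and $|t-1|\le r/\sqrt n$, then $\norm{z(th)-z}_z\le2r$.
\item[(d)] If $y\in K$ and $h(y)\le h(z)+B$ with $B\ge n$, then $\norm{y-z}_z\le5B$.
\end{itemize}
\end{lemma}

A log-concave distribution on $\R$ with variance $1$ has density at most $1$, and it
has mass at least $1/e$ on each side of its mean \cite{LV07}. Applying this to the
marginals of $\mu_\theta$ gives the following.

\begin{lemma}\label{lem:halfspace}
Let $a=a(\theta)$. A closed halfspace that contains a point $y$ with
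$\norm{y-a}_a\le1/10$ has $\mu_\theta$-measure at least $1/e-1/10>1/4$.
\end{lemma}

We use two standard algorithms. Suppose that $K$ lies in the unit ball, contains a
ball of radius $\varrho$ and has a separation oracle. Then we can sample from
$\mu_\theta$ to total variation distance $\gamma$ in time polynomial in $n$ and
$\log((2+\norm\theta)/(\varrho\gamma))$ \cite{LV06}. Polynomially many samples give
$a(\theta)$ and $\Sigma(\theta)$ to any constant accuracy in the local norm. We can
also minimize a Lipschitz convex function over $K$ from its values, with
polylogarithmic dependence on the accuracy, the Lipschitz constant and $\varrho$
\cite{GLS}. Running times count arithmetic operations.

\section{Approximate Prices for General Valuations in
$\tO(m\sqrt n+n^{O(1)})$ Queries}\label{sec:upper}

We prove the upper bound for general convex functions. In this section a query
$(i,y)$ returns $f_i(y)$ and a subgradient of $f_i$ at $y$.

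\begin{theorem}\label{thm:upper}
Let $f_1,\dots,f_m:\R^n\to\R$ be convex and $1$-Lipschitz. Let $F=\sum_if_i$, and let
$F^*$ be its minimum on the unit ball. For $0<\epsilon\le1$, put
$\Lambda=\log_2(4mn/\epsilon)$. There is a randomized algorithm that, with
probability at least $0.9$, finds a point $c$ in the unit ball with
$F(c)\le F^*+\epsilon$. It runs in time $\poly(m,n,\Lambda)$, and the number of its
queries is
\[
O\big(m\sqrt n\,\Lambda\log^2(mn\Lambda)\big)+(n\Lambda)^{O(1)} .
\]
\end{theorem}

Fix a minimizer $y^*$ of $F$ on the unit ball. Let $r>0$ be a small absolute
constant. The algorithm has $R=\lceil\log_2(2m/\epsilon)\rceil$ phases, and its
parameters are
\[
B=300nR,\qquad \lambda=\frac{r}{120nB},\qquad \delta=(n\Lambda)^{-C},\qquad
\xi=\frac{\delta\lambda r^3}{10B}.
\]
The large constant $C$ is chosen at the end.

\paragraph{An obstacle.}
A small sample of terms represents $F$ well, except for rare terms that bend much
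more than the others. We could look for those by querying every term at a few test
points. But at a badly chosen test point many terms bend, and the rare ones no
longer stand out. The test points must come from a region where this cannot happen.

\begin{definition}[Quiet region]
A \emph{quiet region} is a triple $(K,c,\tau)$, where $K$ is a convex body in the
unit ball, $c\in K$ and $\tau>0$, with the following properties. Let $t_i$ be the
affine tangent to $f_i$ given by a query at $c$, and let $D_i=f_i-t_i\ge0$.
\begin{itemize}
\item[(Q1)] $y^*\in K$ and $F(c)\le F^*+m\tau$.
\item[(Q2)] $c-\lambda(y-c)\in K$ for every $y\in K$.
\item[(Q3)] For every $y\in K$, at most $\delta m$ indices $i$ have $D_i(y)>\tau$.
\end{itemize}
\end{definition}

The unit ball with $c=0$ and $\tau=2$ is a quiet region. Each phase halves $\tau$,
so after $R$ phases (Q1) gives the required point. We now describe one phase. It
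starts by computing the tangents $t_i$, using $m$ queries. Below, $\phi$ is the
entropic barrier of the current $K$, and
\[
\beta=\frac{r^3}{\xi m\tau}.
\]

\paragraph{Polls.}
Given $\theta$, let $a=a(\theta)$. By sampling we compute $\hat a$ and $\hat\Sigma$
with
\[
\norm{\hat a-a}_a\le r^2\qquad\text{and}\qquad
(1-r)\Sigma(\theta)\preceq\hat\Sigma\preceq(1+r)\Sigma(\theta).
\]
Write $|w|=(w^\top\hat\Sigma^{-1}w)^{1/2}$, and let
$\El=\{y:|y-\hat a|\le10r\}$. For small $r$, every $y\in\El$ has
$\norm{y-a}_a\le1/10$. In particular $\El\subseteq K$.

A \emph{poll at $\theta$} draws $k=O(\log(m/\delta))$ independent test points from
$\mu_\theta$ and queries every term at each of them. Let $H$ be the set of indices
with $D_i>\tau$ at some test point. By (Q3), $|H|\le k\delta m$. The poll then draws
independent uniform indices $i_1,\dots,i_N$ and forms the \emph{model}
\[
G=\sum_{i=1}^mt_i+\sum_{i\in H}D_i+\frac mN\sum_{j:\,i_j\notin H}D_{i_j}.
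\]
The model is convex and $5m$-Lipschitz. Evaluating it, with a subgradient, costs at
most $|H|+N$ queries. Given $H$, we have $\E\,G(y)=F(y)$ for every $y$.

To measure how much a convex function $h$ bends, define
\[
J_{c',y}(h)=h(y)-h(c')+\frac{h(c'-\lambda(y-c'))-h(c')}{\lambda}.
\]
This is linear in $h$ and vanishes on affine functions. If $t$ is any tangent to $h$
at $c'$, then $h-t$ is nonnegative and vanishes at $c'$, so
\begin{equation}\label{eq:J}
J_{c',y}(h)=J_{c',y}(h-t)\ge h(y)-t(y)\ge0 .
\end{equation}

\begin{lemma}\label{lem:poll}
With probability at least $1-\delta$, every $i\notin H$ has $D_i\le\tau$ throughout
$\El$. Fix such an $H$. For a suitable $N=\poly(n,\Lambda,1/\xi)$, the following
hold except with probability $\min(\delta,1/(4m\beta))$:
\begin{itemize}
\item[(i)] $|G-F|\le\xi m\tau=r^3/\beta$ on $\El$.
\item[(ii)] $\sum_{i=1}^m\min(J_{c',y}(f_i),\tau)\le J_{c',y}(G)+\xi m\tau$ for all
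$c',y$ in the unit ball.
\end{itemize}
\end{lemma}

\begin{proof}
Suppose that $D_i(y)>\tau$ for some $y\in\El$. A subgradient of $D_i$ at $y$ shows
that $D_i>\tau$ on a closed halfspace containing $y$. By Lemma \ref{lem:halfspace},
all the test points miss this halfspace with probability at most $(3/4)^k$. A union
bound over $i$ gives the first claim.

For (i), fix $y\in\El$. The quantity $(G(y)-F(y))/m$ is the deviation from its mean
of an average of $N$ independent variables with values in $[0,\tau]$. For (ii), fix
$c'$ and $y$, and consider the variables
$\mathbf 1[i_j\notin H]\min(J_{c',y}(f_{i_j}),\tau)$, which also lie in $[0,\tau]$.
If their average is within $\xi\tau$ of its mean, then (ii) follows from the
linearity of $J$.

In both cases Hoeffding's inequality bounds the probability of a deviation
$\xi\tau/2$ by $2e^{-N\xi^2/2}$. All these variables are $O(1/\lambda)$-Lipschitz in
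$c'$ and $y$. It is therefore enough to take a union bound over nets of size
$\exp(O(n\log(2/(\lambda\xi\tau))))$. Since $\tau\ge\epsilon/m$, the stated $N$
suffices.
\end{proof}

\paragraph{Following the center.}
We say that $\theta$ \emph{tracks} $h$ if
$\norm{z(h)-a(\theta)}_{a(\theta)}\le r$. A change from a convex function $h$ to a
convex function $h'$ is a \emph{move} if either
\begin{itemize}
\item $h'=th$ with $|t-1|\le r/\sqrt n$, or
\item $h'-h\ge(h'-h)(z(h))-r^2$ throughout $K$.
\end{itemize}

\begin{lemma}\label{lem:move}
Suppose that $\theta$ tracks $h$ and that $h\to h'$ is a move. Given a convex $g$
with $|g-h'|\le r^3$ on $\El$, we can compute a $\theta'$ that tracks $h'$.
\end{lemma}

\begin{proof}
The hidden constants in this proof do not depend on $r$. By (B1), the local norms at
points within $O(r)$ of each other agree up to a factor $1+O(r)$.

For a move of the first kind, Lemma \ref{lem:center}(c) gives
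$\norm{z(h')-z(h)}_{z(h)}\le2r$. For a move of the second kind, $z(h)$ minimizes
$h'+\phi$ to within $r^2$, so Lemma \ref{lem:center}(a) gives
$\norm{z(h')-z(h)}_{z(h')}\le2r$. In both cases $z(h')\in\El$.

Let $q(y)=\theta\cdot y+\frac12|y-\hat a|^2$. Near $a$, the Hessians of $q$ and $\phi$
agree up to a factor $1+O(r)$. Hence $q-\phi$ is constant on $\El$ up to $O(r^3)$, and
$\nabla q-\nabla\phi$ has dual local norm $O(r^2)$ there. Compute $y\in\El$ that
minimizes $g+q$ on $\El$ to within $r^3$. Then $y$ minimizes $h'+\phi$ to within
$O(r^3)$. By Lemma \ref{lem:center}(a), its distance from $z(h')$ is $O(r^{3/2})$.

Set $\theta'=\nabla q(y)$ and $\rho=\norm{a(\theta')-y}_y$. By (B2),
\[
\frac{\rho^2}{1+\rho}\le(\theta'-\nabla\phi(y))\cdot(a(\theta')-y)\le O(r^2)\,\rho ,
\]
so $\rho=O(r^2)$. Thus $a(\theta')$ is at distance $O(r^{3/2})$ from $z(h')$, which is
less than $r$ when $r$ is small.
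\end{proof}

We want to track $\beta F$. We cannot start cheaply from the centroid of $K$, because
$F$ may be huge there compared with $m\tau$. Instead we first pull the center to $c$,
where $F$ is known to be small.

\begin{lemma}\label{lem:path}
Suppose that the estimates and the conclusions of Lemma \ref{lem:poll} hold at every
poll. Then $O(\sqrt n\log(n\Lambda))$ moves, each using at most one poll, give a
$\theta$ that tracks $\beta F$.
\end{lemma}

\begin{proof}
Let $\pi(y)=\inf\{t>0:c+(y-c)/t\in K\}$. This function is convex, it satisfies
$0\le\pi\le1$ on $K$, and it can be evaluated by bisection. Put
$\beta_0=r^2/(m\tau)\le\beta$ and $\beta_1=\beta_0r^2\lambda/n$. We pass through the
functions
\[
0\ \to\ r^2\pi\ \Rightarrow\ \tfrac n\lambda\pi\ \to\ \tfrac n\lambda\pi+\beta_0F\
\Rightarrow\ r^2\pi+\beta_1F\ \to\ \beta_1F\ \Rightarrow\ \beta F .
\]
The first one is tracked by $\theta=0$. Each double arrow rescales the function by a
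factor $(n\Lambda)^{\pm O(1)}$, which takes $O(\sqrt n\log(n\Lambda))$ moves of the
first kind.

Each single arrow is a move of the second kind. For the first and the last, this
follows from $0\le\pi\le1$. For the middle one, (Q2) and (B3) give
$\nabla\phi(c)\cdot(y-c)\ge-n/\lambda$ for every $y$ on the boundary of $K$. By
homogeneity, $\frac n\lambda\pi(y)+\nabla\phi(c)\cdot(y-c)\ge0$ for all $y$. Hence
$z(\frac n\lambda\pi)=c$. By (Q1), $\beta_0F\ge\beta_0F(c)-r^2$ on $K$, as required.

The coefficient of $F$ never exceeds $\beta$. So for each move we poll at the current
$\theta$ and obtain $g$ from $h'$ by replacing $F$ with $G$. Lemma \ref{lem:poll}(i)
shows that Lemma \ref{lem:move} applies.
\end{proof}

\paragraph{Shrinking the region.}
Once $\theta$ tracks $\beta F$, we poll one last time, and we let $G$ and $\El$ be the
results. Put $G^*=\min_KG$, and compute a number $\hat G\in[G^*,G^*+1/\beta]$. The new
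body is
\[
K'=\{y\in K:\ G(y)\le\hat G+B/\beta\}.
\]
The new point $c'$ is an estimate of the centroid of $Q=K'\cap\El$. We compute it to
within $1/2$ in the local norm of the entropic barrier of $Q$ at that centroid.

\begin{lemma}\label{lem:shrink}
Except with probability $1/(100R)+O(\delta)$, the triple $(K',c',\tau/2)$ is a quiet
region.
\end{lemma}

\begin{proof}
Fix $H$ as in Lemma \ref{lem:poll}, and call the sample \emph{accurate} if (i) and (ii)
hold. Suppose that it is accurate, and let $z=z(\beta F)$ and $z'=z(\beta G)$. The
sphere $\norm{y-z}_z=3r^{3/2}$ lies in $\El$. On this sphere, $\beta F+\phi$ exceeds
its value at $z$ by more than $2r^3$, by Lemma \ref{lem:center}(a). By (i), the convex
function $\beta G+\phi$ is also larger on the sphere than at $z$. So $z'$ is inside
the sphere, and $\El$ contains the ball $\norm{y-z'}_{z'}\le r$. Lemma
\ref{lem:center}(b), applied to both functions, now gives
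\begin{equation}\label{eq:close}
\beta\,|G^*-F^*|\le n+r^3\le2n .
\end{equation}
Note also that $\beta G$ varies by at most $B+1\le2B$ on $K'$, and that $z'\in K'$.

\emph{Property (Q1).} The point $y^*$ may lie far outside $\El$, so we use the
unbiasedness of $G$. The random variable $X=\beta(G(y^*)-F^*)+2n$ has mean $2n$. It is
always at least $-4m\beta$, because $G(y^*)\ge\sum_it_i(y^*)\ge F^*-4m$. When the
sample is accurate, \eqref{eq:close} gives
\[
X\ge\beta(G(y^*)-G^*)\ge0 .
\]
An inaccurate sample has probability at most $1/(4m\beta)$, so
$\E\max(X,0)\le2n+1\le3n$. By Markov's inequality, $X>B$ has probability at most
$1/(100R)$. From now on assume that the sample is accurate and that $X\le B$. Then
$y^*\in K'$. Since $c'\in K'\cap\El$, we also have
\[
F(c')-F^*\le(2n+2B+r^3)/\beta\le3B/\beta\le m\tau/2 .
\]

\emph{Property (Q2).} By Lemma \ref{lem:center}(d), every $y\in K'$ satisfies
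$\norm{y-z'}_{z'}\le10B$. So $z'+\kappa(K'-z')\subseteq Q$ for $\kappa=r/(10B)$.

Next apply (B1) and Lemma \ref{lem:center}(d) to the body $Q$, with $h=0$. In the
local norm at its centroid, $Q$ contains the ball of radius $1$ and lies in the ball of
radius $5n$. Hence $c'-(q-c')/(11n)\in Q$ for every $q\in Q$.

Given $y\in K'$, write $\kappa(y-c')=q_1-q_2$ with $q_1,q_2\in Q$. Then
\[
c'-\frac{\kappa\,(y-c')}{11n+1}
=\frac{11n}{11n+1}\Big(c'-\frac{q_1-c'}{11n}\Big)+\frac{q_2}{11n+1}\in Q .
\]
Since $\lambda=\kappa/(12n)\le\kappa/(11n+1)$, this proves (Q2).

\emph{Property (Q3).} Let $y\in K'$. By (Q2), the three points that appear in
$J_{c',y}$ all lie in $K'$. Hence
$J_{c',y}(G)\le4B/(\lambda\beta)=0.4\,\delta m\tau$, and (ii) gives
\[
\sum_i\min(J_{c',y}(f_i),\tau)\le\delta m\tau/2 .
\]
So at most $\delta m$ indices have $J_{c',y}(f_i)>\tau/2$. By \eqref{eq:J}, every other
$f_i$ exceeds its tangent at $c'$ by at most $\tau/2$ at $y$.
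\end{proof}

It remains to count the queries.

\begin{proof}[Proof of Theorem \ref{thm:upper}]
There are $O(R\sqrt n\log(n\Lambda))$ polls, and each costs $km$ queries. Together
with the tangents, this gives the first term of the bound. Every other query is part
of an evaluation of a model. Each body $K$ is the unit ball intersected with at most
$R$ sublevel sets of models, so a call to its separation oracle takes at most $R$
evaluations.

We check that the sampling and minimization routines run in polynomial time. Suppose
that $K$ contains a ball. Shrinking this ball toward a minimizer of $G$ by the factor
$\min(1,B/(10m\beta))$ gives a ball in $K'$, and a further factor $\kappa$ gives a ball
in $Q$. So all our bodies contain balls of a radius $\varrho$ with
$\log(1/\varrho)=\poly(\Lambda,\log(1/\delta))$. By (Q2), $\pi$ is then
$O(1/(\lambda\varrho))$-Lipschitz. By Lemma \ref{lem:center}(d),
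$\Sigma(0)\succeq(\varrho/5n)^2I$, and by (B1) each move changes $\Sigma(\theta)$ by at
most a constant factor. This bounds the inner radius of $\El$. It also bounds
$\log(2+\norm\theta)$ by a polynomial, because $\theta^\top\Sigma(\theta)\theta\le n$
by (B3).

Run each sampling routine with failure probability at most $\delta$. The total number
of model evaluations and of randomized steps is then at most
$W=(n\Lambda\log(1/\delta))^{O(1)}$, where the exponent does not depend on $C$. Choose
$C$ so that $W\delta$ is a sufficiently small constant. The evaluations cost
\[
W(k\delta m+N)\le km+(n\Lambda)^{O(1)}
\]
queries, and the total failure probability is $1/100+O(W\delta)\le0.1$. We stop any run
that exceeds these bounds.
\end{proof}

\begin{corollary}\label{cor:market}
Each of the following can be done with probability at least $0.9$, in polynomial time,
using demand queries.
\begin{itemize}
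\item[(a)] For arbitrary valuations and $\epsilon\ge(2mnMS)^{-O(1)}$, find
$\epsilon$-Walrasian prices with $\tO(m\sqrt n+n^{O(1)})$ queries.
\item[(b)] For gross substitutes, find exact Walrasian prices with
$\tO(m\sqrt n+n^{O(1)})$ queries.
\item[(c)] For arbitrary valuations, find exact Walrasian prices, if they exist, with
$\tO(mn^{3/2}+n^{O(1)})$ queries.
\end{itemize}
\end{corollary}

\begin{proof}
Write $f(p)+\zeta\cdot p$ as the sum of the terms $u_i(p)+p\cdot(s+\zeta)/m$, which are
$3S\sqrt n$-Lipschitz. After rescaling, apply Theorem \ref{thm:upper} on the ball of
radius $2M\sqrt n$. For (a), take $\zeta=0$. For (b) and (c), use Theorem
\ref{thm:round}, repeat a constant number of times, and keep the prices with the least
potential. We have $\Lambda=\tO(1)$ in (a) and (b), and $\Lambda=\tO(n)$ in (c).
\end{proof}

\section{Approximate Prices Need $\tOm(m\sqrt n)$ Queries}\label{sec:lower}

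Throughout this section $n=2d$ is sufficiently large and $10\le m\le2^{\sqrt n}$. Every
good has supply one, and bundles are sets.

\begin{theorem}\label{thm:lower}
Consider the markets that have robust Walrasian prices and monotone valuations with
values in $\{0,\dots,3n\}$. Any randomized algorithm that finds $1$-Walrasian prices
with probability at least $1/2$ in every such market makes
$\Omega(m\sqrt n/\log^{3/4}(mn))$ demand and value queries in the worst case.
\end{theorem}

\subsection{Markets of paired goods}

The goods come in pairs $j^+,j^-$ for $j\in[d]=\{1,\dots,d\}$. The \emph{pattern} of a
bundle $T$ is the vector $\chi(T)\in\{0,\pm1\}^d$ with
$\chi_j(T)=\mathbf 1[j^+\in T]-\mathbf 1[j^-\in T]$. Let $k(T)$ be the number of its
nonzero entries. Conversely, $T(\chi)$ is the smallest bundle with pattern $\chi$. We
describe prices by the \emph{discounts} $x_g=2-p_g$, and we write
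$x(T)=\sum_{g\in T}x_g$.

One buyer, the \emph{dealer}, values only the bundle of all goods. The other $m-1$
buyers are \emph{bidders}. A bidder has a list of \emph{bids} $(T,c)$, one of which is
$(\varnothing,0)$. We call $c$ the \emph{charge} of the bid. Her valuation is the
monotone function
\[
v(T')=\max\{2|T|-c:\ (T,c)\text{ is one of her bids and }T\subseteq T'\}.
\]
At any prices, her utility is at least the \emph{surplus} $x(T)-c$ of each of her bids.

A \emph{basic query} gives a bidder a vector $x$ and returns her bid of largest surplus.
Ties are broken by a fixed order on all conceivable bids. One basic query answers a value
query for $T'$: use the discount $2$ on $T'$ and a very negative discount elsewhere. One
basic query also answers a demand query: replace negative prices by zero, and add the
goods with negative prices to the bundle returned. So it is enough to count basic
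queries.

The next lemma shows that any discount vector acts like a tame vector $w$, up to the
surplus of one particular bundle. Its proof is a standard argument on polymatroids
\cite{Edm}.

\begin{lemma}[Masking]\label{lem:mask}
Let $b$ be concave and nondecreasing with $b(0)=0$. For every $x$ and $U\subseteq[d]$,
there are a vector $w\in\R^U$ and a bundle $T^\circ$ within the pairs of $U$ such that
$\sum_{j\in A}|w_j|\le b(|A|)$ for all $A\subseteq U$, and
\[
x(T)\le\chi(T)\cdot w+x(T^\circ)-b(k(T^\circ))
\]
for every bundle $T$ within the pairs of $U$.
\end{lemma}

\begin{proof}
For $j\in U$, let $e_j=\max(0,x_{j^+}+x_{j^-})$ and
$z_j=\max(0,\max(x_{j^+},x_{j^-})-e_j)$. Let $\varsigma_j\in\{\pm1\}$ be the sign of the
good with the larger discount. If $z_j>0$, the smaller discount is at most $-z_j$.
Checking the four subsets of a pair, we get
\[
x(T)\le\sum_{j\in U}\big(e_j+\varsigma_jz_j\chi_j(T)\big).
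\]

Take a maximal vector $z'$ with $0\le z'\le z$ and $z'(A)\le b(|A|)$ for all $A$. Every
$j$ with $z'_j<z_j$ lies in a set for which the second constraint is tight. Since
$b(|A|)$ is submodular, the union $A$ of all tight sets is tight. Therefore
$\sum_j(z_j-z'_j)=z(A)-b(|A|)$. Remove from $A$ the indices with $z_j=0$; this does not
decrease the right side.

Let $T^\circ$ contain the good with the larger discount for each $j\in A$, and both goods
for each $j\in U\setminus A$ with $e_j>0$. Then $k(T^\circ)=|A|$ and
$x(T^\circ)=\sum_je_j+z(A)$. The vector $w_j=\varsigma_jz'_j$ has the required
properties.
\end{proof}

\subsection{A hidden chain of bids}

Set
\[
\ell=\lceil10\sqrt{\ln(mn)}\rceil,\qquad L=\Big\lfloor\sqrt{d/(100\ell^3)}\Big\rfloor,
\qquad \eta=8\ell^3,\qquad h=2L\eta,\qquad b(k)=\min(k,\,2\ell\sqrt{kL}).
\]
Our bound on $m$ ensures that $L\to\infty$. Give each pair an independent uniform label in
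$[2L]$ and an independent uniform sign. For $t\in[L]$, the \emph{secret}
$\sigma_t\in\{0,\pm1\}^d$ has these signs on the pairs with label $t$ and is zero
elsewhere. A bundle $T$ is \emph{typical} if
\[
\chi(T)\cdot\sigma_t\le\ell\sqrt{k(T)/L}+\ell^2\qquad\text{for all }t\in[L].
\]

The dealer's value is $2n+1$. Every bidder has the \emph{shared bid}
$(T,\lceil b(k(T))\rceil+1)$ for each nonempty typical $T$. There are also $L$
\emph{links}. Link $0$ is the bid $(T(-\sigma_1),-h)$. For $1\le t<L$, link $t$ is the bid
$(T(\sigma_t-\sigma_{t+1}),\eta)$. Link $t$ is given to a single bidder $i_t$, and the
owners $i_0,\dots,i_{L-1}$ are independent and uniform.

By a Chernoff bound, with probability $1-o(1)$ every secret has at least $d/(4L)\ge h+1$
nonzero entries. In that case all values lie in $\{0,\dots,3n\}$.

\begin{lemma}\label{lem:market}
Suppose that every secret has at least $h+1$ nonzero entries. Then the market has robust
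Walrasian prices. At any $1$-Walrasian prices, every bid has surplus at most $1$, and
$x(T(\sigma_L))>\eta$.
\end{lemma}

\begin{proof}
Let $y^*=\sum_t(h+1)\sigma_t/\norm{\sigma_t}^2$ and $x^*_{j^\pm}=\pm y^*_j$. Since
$|y^*_j|\le1$, these prices lie in $[1,3]$, and $x^*(T)=\chi(T)\cdot y^*\le k(T)$ for all
$T$. If $T$ is typical and $k=k(T)\ge\ell^2L$, then also
\[
x^*(T)\le L\big(\ell\sqrt{k/L}+\ell^2\big)\le2\ell\sqrt{kL}.
\]
For $k<\ell^2L$ we have $b(k)=k$. So every shared bid has negative surplus. The links also
have negative surplus, because $\sigma_t\cdot y^*=h+1$ for all $t$. The dealer's utility
is $1$. Hence the dealer uniquely demands everything and each bidder uniquely demands
nothing.

Now let $x$ be the discounts of $1$-Walrasian prices. By \eqref{eq:regret}, every buyer has
regret at most $1$ at this allocation. So every bid has surplus at most $1$, and the
dealer's regret gives $\sum_gx_g\ge-2$. A nonempty union of whole pairs is typical and has
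charge $1$. So the positive numbers among the sums $x_{j^+}+x_{j^-}$ total at most $2$, and
the negative ones total at least $-4$. With $y_j=(x_{j^+}-x_{j^-})/2$, it follows that
$|x(T)-\chi(T)\cdot y|\le4$ for every $T$.

Link $0$ now gives $\sigma_1\cdot y\ge h-5$, and link $t$ gives
$\sigma_{t+1}\cdot y\ge\sigma_t\cdot y-\eta-5$. Therefore
$x(T(\sigma_L))\ge L(\eta-5)-4>\eta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
It suffices to show that a deterministic algorithm with at most $mL/10$ basic queries
succeeds with probability $o(1)$ on this random market.

We run the algorithm against a simulator that keeps a counter $t$, initially $1$. Suppose
that bidder $i$ is queried. The simulator first increases $t$ for as long as $t<L$ and
$i_t=i$. It then answers using only $\sigma_1,\dots,\sigma_t$. That is, it checks
typicality against these secrets only, and it ignores the links numbered $t$ and higher.

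\emph{The counter is slow.} When the counter reaches a value $t<L$, the owner $i_t$ is
independent of everything that has happened. So, with conditional probability at least
$1/2$, at least $(m-3)/2\ge m/3$ further queries are needed before it rises again. Since
$L\to\infty$, the counter is still below $L$ after $mL/10$ queries with probability
$1-o(1)$.

\emph{The simulation is faithful.} Consider a query $x$ that is answered with counter $t$.
Let $U$ be the set of pairs with label above $t$. Condition on $\sigma_1,\dots,\sigma_t$
and on all the owners. This determines the run so far, including $x$ and its answer. The
pairs in $U$ still have independent uniform signs, and independent labels that are uniform
on at least $L$ values. So Bernstein's inequality gives, for $s>t$ and any fixed
$w\in[-1,1]^d$,
\begin{equation}\label{eq:bern}
\Pr\big[\sigma_s\cdot w>\ell\norm w_2/\sqrt L+\ell^2\big]\le e^{-\ell^2/2}.
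\end{equation}

The simulator's answer can be wrong in two ways. First, it may be a shared bid whose bundle
is not typical for some later secret. By \eqref{eq:bern}, this has probability at most
$Le^{-\ell^2/2}$.

Second, an ignored link may be at least as good as the answer. Take $w$ and $T^\circ$ from
Lemma \ref{lem:mask}. The $j$-th largest entry of $|w|$ is at most $b(j)/j$. Hence
$w\in[-1,1]^U$ and
\[
\norm w_2^2\le4\ell^2L(1+\ln d)\le\ell^4L .
\]
By \eqref{eq:bern}, except with probability $2Le^{-\ell^2/2}$,
\begin{equation}\label{eq:noise}
|\sigma_s\cdot w|\le2\ell^3\qquad\text{for all }s>t .
\end{equation}
The queried bidder does not own link $t$. A link $s>t$ lies within the pairs of $U$, so its
surplus is at most
\[
4\ell^3-\eta+x(T^\circ)-b(k(T^\circ))<x(T^\circ)-b(k(T^\circ))-2 .
\]
The pattern of $T^\circ$ is orthogonal to $\sigma_1,\dots,\sigma_t$. So the simulator has a
bid on $T^\circ$, with charge at most $b(k(T^\circ))+2$. The link is therefore strictly
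worse than the simulator's answer.

Since $mL^2e^{-\ell^2/2}=o(1)$, all the simulated answers are the true ones with probability
$1-o(1)$.

\emph{The output is wrong.} Suppose that the simulated run ends with $t<L$, and let $x$ be
the discounts of its output. Take $U$, $w$ and $T^\circ$ as above. By \eqref{eq:bern}, with
probability $1-o(1)$ the bundle $T^\circ$ is typical and \eqref{eq:noise} holds. If the
output is $1$-Walrasian, then the bid on $T^\circ$ has surplus at most $1$. Lemma
\ref{lem:mask} then gives $x(T(\sigma_L))\le2\ell^3+3<\eta$, which contradicts Lemma
\ref{lem:market}.
\end{proof}

\begin{corollary}
In the setting of Theorem \ref{thm:upper}, let $10\le m\le2^{\sqrt n}$ and
$\epsilon\le1/(3n)$. Every randomized algorithm that succeeds with probability at least
$1/2$ makes $\Omega(m\sqrt n/\log^{3/4}(mn))$ queries in the worst case.
\end{corollary}

\begin{proof}
Add $p\cdot s$ to the dealer's utility, so that $f$ is a sum of $m$ convex
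$\sqrt n$-Lipschitz terms. It has a minimizer of norm at most $3\sqrt n$. Substitute
$p=3\sqrt n\,y$ and divide by $3n$. A query to a term is answered by a demand query.
\end{proof}

\subsection{Exact prices}

A longer chain shows that the square-root law does not extend to exact prices for general
valuations.

\begin{theorem}
Consider the markets that have Walrasian prices and monotone valuations with values in
$\{0,\dots,3n\}$. Any randomized algorithm that finds exact Walrasian prices with
probability at least $1/2$ in every such market makes $\Omega(mn/\log(mn))$ demand and value
queries in the worst case.
\end{theorem}

\begin{proof}
Fix $L=\lfloor d/(8\ell^2)\rfloor$ disjoint blocks of $8\ell^2$ pairs each. Let $\sigma_t$
have uniform signs on block $t$ and be zero elsewhere. Write $\sigma_t=\sigma'_t+\sigma''_t$
for its restrictions to the two halves of the block. The dealer's value is $2n$, and every
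bundle $T$ is a shared bid with charge $k(T)$. Link $0$ is $(T(-\sigma_1),-8\ell^2)$. For
$1\le t<L$, link $t$ consists of the two bids
\[
(T(\sigma_t-\sigma'_{t+1}),\,4\ell^2)\qquad\text{and}\qquad
(T(\sigma_t-\sigma''_{t+1}),\,4\ell^2).
\]
Each link has one random owner, as before.

Let $y^*=\sum_t\sigma_t$. At the discounts $x_{j^\pm}=\pm y^*_j$, no bid has positive surplus
and the dealer has utility $0$. So these prices are Walrasian, with all goods going to the
dealer. By \eqref{eq:regret}, any Walrasian prices support this allocation. The shared bids
and the dealer then force $x_{j^\pm}=\pm y_j$ for some $y\in[-1,1]^d$. Link $0$ forces
$y=\sigma_1$ on block $1$. If $y=\sigma_t$ on block $t$, then link $t$ forces
$y=\sigma_{t+1}$ on block $t+1$. So a correct output determines $\sigma_L$.

Use the same simulator, with $U$ the union of the blocks after $t$. Apply Lemma
\ref{lem:mask} with $b(k)=k$, so that $w\in[-1,1]^U$. The pattern $\chi$ of a bid in a link
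$s>t$ has $12\ell^2$ independent signs. By Hoeffding's inequality,
$\chi\cdot w\le\sqrt{12}\,\ell^2<4\ell^2$ except with probability $e^{-\ell^2/2}$. In that
case the bid is strictly worse than the shared bid on $T^\circ$. Hence, with probability
$1-o(1)$, the simulation of $mL/10$ queries is faithful and ends with $t<L$. In a simulated
run that ends with $t<L$, the output is independent of $\sigma_L$, and so it is correct with
probability at most $2^{-8\ell^2}$.
\end{proof}

{\footnotesize
\begin{thebibliography}{DJLPY22}

\bibitem[AH16]{AH} J.~Abernethy and E.~Hazan. Faster convex optimization: Simulated annealing
with an efficient universal barrier. In \emph{ICML}, 2016.

\bibitem[BE15]{BE} S.~Bubeck and R.~Eldan. The entropic barrier: a simple and optimal universal
self-concordant barrier. In \emph{COLT}, 2015.

\bibitem[BJLLS19]{BJLLS} S.~Bubeck, Q.~Jiang, Y.~T. Lee, Y.~Li, and A.~Sidford. Complexity of
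highly parallel non-smooth convex optimization. In \emph{NeurIPS}, 2019.

\bibitem[BM97]{BM} S.~Bikhchandani and J.~W. Mamer. Competitive equilibrium in an exchange
economy with indivisibilities. \emph{J. Economic Theory}, 74, 1997.

\bibitem[BN09]{BN} L.~Blumrosen and N.~Nisan. On the computational power of demand queries.
\emph{SIAM J. Computing}, 39, 2009.

\bibitem[Che23]{Che} S.~Chewi. The entropic barrier is $n$-self-concordant. In \emph{Geometric
Aspects of Functional Analysis}. Springer, 2023.

\bibitem[CJJS21]{CJJS} Y.~Carmon, A.~Jambulapati, Y.~Jin, and A.~Sidford. Thinking inside the
ball: Near-optimal minimization of the maximal loss. In \emph{COLT}, 2021.

\bibitem[Cla95]{Cla} K.~L. Clarkson. Las Vegas algorithms for linear and integer programming
when the dimension is small. \emph{J. ACM}, 42, 1995.

\bibitem[DJLPY22]{DJLPY} S.~Dong, H.~Jiang, Y.~T. Lee, S.~Padmanabhan, and G.~Ye. Decomposable
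non-smooth convex optimization with nearly-linear gradient oracle complexity. In
\emph{NeurIPS}, 2022.

\bibitem[DNO14]{DNO} S.~Dobzinski, N.~Nisan, and S.~Oren. Economic efficiency requires
interaction. In \emph{STOC}, 2014.

\bibitem[Edm70]{Edm} J.~Edmonds. Submodular functions, matroids, and certain polyhedra. In
\emph{Combinatorial Structures and Their Applications}, 1970.

\bibitem[GLS88]{GLS} M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver. \emph{Geometric Algorithms
and Combinatorial Optimization}. Springer, 1988.

\bibitem[JZ13]{JZ} R.~Johnson and T.~Zhang. Accelerating stochastic gradient descent using
predictive variance reduction. In \emph{NIPS}, 2013.

\bibitem[KV06]{KV} A.~T. Kalai and S.~Vempala. Simulated annealing for convex optimization.
\emph{Mathematics of Operations Research}, 31, 2006.

\bibitem[LS14]{LS} Y.~T. Lee and A.~Sidford. Path finding methods for linear programming. In
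\emph{FOCS}, 2014.

\bibitem[LSW15]{LSW} Y.~T. Lee, A.~Sidford, and S.~C. Wong. A faster cutting plane method and
its implications for combinatorial and convex optimization. In \emph{FOCS}, 2015.

\bibitem[LV06]{LV06} L.~Lov\'asz and S.~Vempala. Fast algorithms for logconcave functions:
Sampling, rounding, integration and optimization. In \emph{FOCS}, 2006.

\bibitem[LV07]{LV07} L.~Lov\'asz and S.~Vempala. The geometry of logconcave functions and
sampling algorithms. \emph{Random Structures \& Algorithms}, 30, 2007.

\bibitem[Nem94]{Nem} A.~Nemirovski. On parallel complexity of nonsmooth convex optimization.
\emph{J. Complexity}, 10, 1994.

\bibitem[Nes04]{Nes} Y.~Nesterov. \emph{Introductory Lectures on Convex Optimization}. Kluwer,
2004.

\bibitem[NS06]{NS} N.~Nisan and I.~Segal. The communication requirements of efficient
allocations and supporting prices. \emph{J. Economic Theory}, 129, 2006.

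\bibitem[NY83]{NY} A.~Nemirovski and D.~Yudin. \emph{Problem Complexity and Method Efficiency in
Optimization}. Wiley, 1983.

\bibitem[PW17]{PW} R.~Paes Leme and S.~C. Wong. Computing Walrasian equilibria: Fast algorithms
and structural properties. In \emph{SODA}, 2017. arXiv:1511.04032.

\bibitem[TKC14]{TKC} Q.~Tran-Dinh, A.~Kyrillidis, and V.~Cevher. An inexact proximal
path-following algorithm for constrained convex minimization. \emph{SIAM J. Optimization}, 24,
2014.

\bibitem[WS16]{WS} B.~Woodworth and N.~Srebro. Tight complexity bounds for optimizing composite
objectives. In \emph{NIPS}, 2016.

\end{thebibliography}}

\appendix
\section{Missing Proofs}

\begin{proof}[Proof of Lemma \ref{lem:center}]
By optimality, $-\nabla\phi(z)$ is a subgradient of $h$ at $z$. That is,
\begin{equation}\label{eq:opt}
h(y)\ge h(z)-\nabla\phi(z)\cdot(y-z)\qquad\text{for all }y .
\end{equation}

(a) Integrating (B2) along the segment from $z$ to $y$ gives
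\[
\phi(y)\ge\phi(z)+\nabla\phi(z)\cdot(y-z)+\frac{\rho^2}{2(1+\rho)} .
\]
Add \eqref{eq:opt}.

(b) Combine \eqref{eq:opt} with the second part of (B3).

(c) Let $z'=z(th)$ and $\rho=\norm{z'-z}_z$. The vector $-\nabla\phi(z')/t$ is a subgradient of
$h$ at $z'$. Subgradients are monotone, so
$(\nabla\phi(z')-t\nabla\phi(z))\cdot(z'-z)\le0$. By (B2) and (B3),
\[
\frac{\rho^2}{1+\rho}\le(t-1)\,\nabla\phi(z)\cdot(z'-z)\le r\rho .
\]
Hence $\rho\le r/(1-r)\le2r$.

(d) Suppose that $\rho=\norm{y-z}_z>5B$, and let $z'=z+(y-z)/\rho$, which is an interior point.
By \eqref{eq:opt}, $\nabla\phi(z)\cdot(z'-z)\ge-B/\rho>-1/5$. By (B2),
$\nabla\phi(z')\cdot(z'-z)>1/2-1/5=3/10$. Now (B3) gives
\[
n\ge\nabla\phi(z')\cdot(y-z')>\tfrac3{10}(\rho-1).
\]
So $\rho<10n/3+1\le5B$, a contradiction.
\end{proof}

\end{document}
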